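# Wide Post-Activation ResNets with Batch Normalization Are Initialized at a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization is believed to reduce gradient explosion in residual networks from exponential to polynomial. We examine this belief for the original residual block, which applies ReLU after the addition. Our networks are fully connected, have Gaussian weights and at least two layers per block, and are taken in the infinite-width limit.

The answer depends on the shift $\beta$ of the last normalization in each block. For $\beta\ge0$, gradients grow at most polynomially with the depth $L$ on every generic batch of at least four inputs. For arbitrarily small $\beta<0$, the Lipschitz constant of the network with frozen batch statistics grows as $e^{\Theta(\beta^2L)}$ on every such batch. Training gradients obey the same exponential law on equidistant batches. They also obey it on every generic batch when the batch size $N$ is large and the blocks have at least a constant times $\log N$ layers. The standard initialization $\beta=0$ is therefore the boundary of the polynomial phase. We assume neither gradient independence nor convergence of the batch covariance to a fixed point.

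## 1 Introduction

Whether a deep network can be trained depends strongly on how its gradients scale with depth at initialization. In a plain network, a small error in the weight variance is compounded exponentially [1][2]. Residual networks [3] with batch normalization [4] tolerate far greater depth, and they need almost no tuning of the initial weights.

Taki [5] explained this tolerance in simplified models. He found that batch normalization leaves only a factor $L/\ell$ in the gradient variance of block $\ell$, and he suggested that this behavior is universal. His models omit the activation after the addition. He left open the role of that activation and of blocks with many layers. Both are present in the original ResNet, which is known to become hard to optimize at about a thousand layers [6].

In this paper we analyze the original block at infinite width. Let $\beta$ be the shift parameter of its last normalization layer, which is usually initialized to zero. We show that the growth with depth is governed by

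$$T_L=\log(L+1)+b^2L,\qquad b=\max(-\beta,0). \tag{1}$$

For every generic batch, and every $\beta$ above a negative threshold depending on the batch size, we prove

$$\log\big(\text{squared gradient}\big)\le C\,T_L+O(1). \tag{2}$$

We also prove lower bounds of order $T_L$ in three settings:

- for the Lipschitz constant with frozen statistics, on every generic batch;
- for the training gradient with $\beta<0$, on equidistant batches;
- for the training gradient on every generic batch, if the batch is large and the blocks have enough layers.

Polynomial control thus holds for the original architecture, but it does not survive any negative perturbation of the shift.

The reason is that each neuron performs a random walk with drift $\beta$, reflected at zero. For $\beta\ge0$ the walk spreads out, so normalization suppresses the later branches more and more. For $\beta<0$ the walk stops spreading after about $\beta^{-2}$ blocks, and the suppression stops increasing.

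The suppression mechanism was identified, for identity shortcuts, in [5][7][8]. Labatie [9] derived a power law for pre-activation blocks, within a large-width approximation and under bounds on the moments inside the blocks. Exponential Lipschitz constants for specially constructed weights appear in [10].

The closest work in method is Yang et al. [11]. They show exponential explosion in plain normalized networks, assuming that the batch covariance converges to a permutation-symmetric fixed point. Our bounds for generic batches do not require knowing where the covariance goes. The upper bound shows that large normalization gains force the smallest covariance eigenvalue to grow, an effect related to the avoidance of rank collapse in [12]. The lower bound for training gradients follows a determinant, in the spirit of Gurvits's capacity of a positive operator [13]. As a by-product, we obtain explosion in plain ReLU networks with large batches without the convergence assumption of [11].

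## 2 Residual Networks with Activation after the Addition

Fix a batch $X=(x_1,\dots,x_N)$ with $N\ge4$. We call it *generic* if the centered inputs $x_i-\bar x$ are pairwise linearly independent and span at least three dimensions. Almost every batch in input dimension at least three is generic. We call the batch *equidistant* if all distances $|x_i-x_j|$, $i\neq j$, have the same positive value. Orthonormal inputs are an example, and every equidistant batch is generic.

Let $P$ be the orthogonal projection of $\mathbb R^N$ onto $H=\mathbf 1^\perp$, and put $d=N-1$. Eigenvalues, determinants and positive definiteness of batch covariances always refer to $H$. Batch normalization acts on the $N$ values of one neuron by

$$B(u)=\sqrt N\,Pu/|Pu|.$$

Its range is the sphere $\mathbb S=\{\xi\in H:|\xi|^2=N\}$.

Let $f$ be ReLU. A network of width $n$ with $m\ge2$ layers per block computes the $n\times N$ matrices

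$$Z^0=fB(W^0X),\qquad Z^\ell=f\Big(Z^{\ell-1}+BW^{\ell,m}\,fBW^{\ell,m-1}\cdots fBW^{\ell,1}Z^{\ell-1}+\beta\Big). \tag{3}$$

Here $B$ acts on each row. The weights are independent centered Gaussians, with a common variance within each matrix. The outputs are $y=n^{-1/2}(Z^L)^\top v$, where $v$ is an independent standard Gaussian vector. We assume $\beta>-1$ throughout.

We measure sensitivity in two ways. In *training mode*, derivatives pass through the batch statistics. For a weight matrix $W$ in a block, define

$$\mathrm{Grad}_L(W)=\lim_{n\to\infty}\mathrm{Var}[w]\sum_{i=1}^N\Big\|\frac{\partial y_i}{\partial W}\Big\|_F^2 .$$

In *inference mode*, each mean and standard deviation is frozen at its value on $X$. The network then maps any input $x$ to a vector $Z^L(x)\in\mathbb R^n$. Its squared Lipschitz constant at infinite width is

$$\mathrm{Lip}_L=\sup_{x\ne x'}\ \lim_{n\to\infty}\frac{|Z^L(x)-Z^L(x')|^2}{n\,|x-x'|^2}.$$

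The limits are in probability. By the scale invariance of $B$, neither quantity depends on the weight variances.

Below, $c$ and $C$ denote positive constants depending only on $N$ and $m$, which may change from line to line. Terms $O(1)$ may also depend on $X$ and $\beta$, but not on $L$ or on the choice of $W$.

**Theorem 1.** There is $\beta_0=\beta_0(N)>0$ such that, for every generic batch, every $\beta\ge-\beta_0$ and every weight matrix $W$ in the blocks,

$$\log\mathrm{Grad}_L(W)\le CT_L+O(1),\qquad \log\mathrm{Lip}_L\le CT_L+O(1).$$

**Theorem 2.**

(a) For every generic batch and every $\beta>-1$, we have $\log\mathrm{Lip}_L\ge cT_L-O(1)$.

(b) For every equidistant batch and $-1<\beta<0$, we have $\log\mathrm{Grad}_L(W^{1,1})\ge cT_L-O(1)$.

(c) There are absolute constants $N_0,C_0$ with the following property. If $N\ge N_0$ and $m\ge C_0\log N$, then $\log\mathrm{Grad}_L(W^{1,1})\ge cT_L-O(1)$ for every generic batch and every $\beta\ge-\beta_0$.

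### 2.1 Forward propagation

At infinite width, one row of the network has the following description, which the Appendix justifies. Suppose the input row of a weight layer is a random vector $h\in\mathbb R^N$. The layer draws a fresh Gaussian vector

$$u\sim\mathcal N(0,\Gamma),\qquad \Gamma=\mathrm E[Ph\,(Ph)^\top],$$

and its normalized output is $B(u)$. For the layer $W^0$ we use $\Gamma=PX^\top XP$.

Let $\xi^\ell$ be the last normalized output of block $\ell$. Then

$$z^\ell=f(z^{\ell-1}+\xi^\ell+\beta).$$

The $\xi^\ell\in\mathbb S$ are independent and symmetric, but in general not identically distributed. This is Lindley's recursion [14]. With $S_k=\xi^1+\dots+\xi^k$, its coordinatewise solution is

$$z^k=\max\Big\{z^0+S_k+\beta k,\ \max_{0\le t\le k}\big(S_k-S_{k-t}+\beta t\big)\Big\}. \tag{4}$$

We write

$$\Sigma_k=\mathrm E[Pz^k(Pz^k)^\top],\qquad V_k=\mathrm E[\xi^k(\xi^k)^\top].$$

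A test input $x$ adds one scalar coordinate $h(x)$ to the row. Its normalized output is $\sqrt N\,Y/|u|$. Here $(Y,u)$ is centered Gaussian with the second moments of $(h(x)-\bar h,\,Ph)$, and $\bar h$ is the batch mean.

### 2.2 Back propagation

We compute gradients by propagating a random perturbation forward. Suppose the input row $h$ of a layer carries a tangent $\dot h$, and put $D=\mathrm E[P\dot h(P\dot h)^\top]$. The tangent of the normalized output is $J\dot u$, where $\dot u\sim\mathcal N(0,D)$ is fresh and

$$J=\frac{\sqrt N}{|u|}\,(P-\theta\theta^\top),\qquad\theta=\frac u{|u|}.$$

At the layer $W$ with respect to which we differentiate, the recursion starts from $D=\Gamma$.

Let $\eta^k$ be the tangent of $\xi^k$. Let $\Lambda_{k,L}$ be the diagonal matrix whose $i$-th entry is $1$ if $z_i^k,\dots,z_i^L$ are all positive, and $0$ otherwise. If $W$ lies in block $\ell$, then

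$$\dot z^L=\sum_{k=\ell}^L\Lambda_{k,L}\eta^k,\qquad \mathrm{Grad}_L(W)=\mathrm E|\dot z^L|^2. \tag{5}$$

Given the forward variables, the terms of this sum are independent and centered, so their second moments add. We write $D_k=\mathrm E[P\dot z^k(P\dot z^k)^\top]$.

All covariances $\Gamma$ in the blocks are positive definite, and so are all $D$ from the differentiated layer onward. To see this, fix $0\ne a\in H$.

The functions $w\mapsto f(w\cdot(x_i-\bar x))$ have kinks on distinct hyperplanes, so they are linearly independent. Hence $\Sigma_0\succ0$.

Next, for $z\ge0$ and $\beta>-1$, the function $\xi\mapsto a\cdot f(z+\xi+\beta)$ is not constant on $\mathbb S$. Indeed, choose $i$ with $a_i\ne0$, and choose an open part of $\mathbb S$ on which the active set $I$ is fixed and contains $i$. On that part the function is affine with coefficient vector $a\mathbf 1_I$, which is not a multiple of $\mathbf 1$.

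If $\Gamma\succ0$, then $B(u)$ has a positive density on $\mathbb S$. The function above and its gradient are then nonzero with positive probability. This propagates positive definiteness of $\Gamma$ and $D$ through every layer; for inner layers take $z=0$ and $\beta=0$.

### 2.3 A single normalization layer

For $\Gamma$ of rank at least three, define the *gain*

$$A(\Gamma)=\mathrm E\big[N/|u|^2\big].$$

It is finite, and Jensen's inequality gives $A(\Gamma)\ge N/\mathrm{tr}\,\Gamma$. There is no matching upper bound, because $A(\Gamma)\,\mathrm{tr}\,\Gamma$ diverges as $\Gamma$ approaches rank two. This is the main obstacle to Theorem 1.

**Lemma 1.** Let $u\sim\mathcal N(0,\Gamma)$, $A=A(\Gamma)$ and $V=\mathrm E[B(u)B(u)^\top]$.

(i) If $(Y,u)$ is centered Gaussian, then $\dfrac{N\,\mathrm EY^2}{3\,\mathrm{tr}\,\Gamma}\le \mathrm E\dfrac{NY^2}{|u|^2}\le A\,\mathrm EY^2$.

(ii) The matrix $Q=\mathrm E[\theta\theta^\top|u|^{-2}]\big/\mathrm E|u|^{-2}$ has trace $1$ and eigenvalues at most $1/2$.

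(iii) $\lambda_{\min}(V)\ge A\,\lambda_{\min}(\Gamma)/3$.

*Proof.* As in [11], we use

$$|u|^{-2}=\int_0^\infty e^{-t|u|^2}dt,\qquad |u|^{-4}=\int_0^\infty te^{-t|u|^2}dt.$$

Tilting a centered Gaussian law by $e^{-t|u|^2}$ decreases its covariance, which gives the upper bound in (i). The lower bound follows from Cauchy–Schwarz and $\mathrm E[Y^2|u|^2]\le3\,\mathrm EY^2\,\mathrm{tr}\,\Gamma$.

Let $\gamma_i$ be the eigenvalues of $\Gamma$, and put $\phi(t)=\prod_i(1+2t\gamma_i)^{-1/2}$. The eigenvalues of $Q$ and $V$ are, respectively,

$$q_i=\frac NA\int_0^\infty\frac{t\gamma_i}{1+2t\gamma_i}\,\phi(t)\,dt,\qquad N\int_0^\infty\frac{\gamma_i}{1+2t\gamma_i}\,\phi(t)\,dt=A\gamma_i(1-2q_i).$$

Since $A=N\int\phi$, we get (ii). Both sequences are ordered like the $\gamma_i$. The smallest $q_i$ is at most $1/d\le1/3$, which gives (iii). ∎

**Lemma 2.** Let $\xi=B(u)$, and let $\Gamma'=\mathrm E[Pf(\xi)(Pf(\xi))^\top]$ be the covariance of the next layer. Then

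$$\Gamma'\succeq V/4,\qquad \mathrm{tr}\,\Gamma'\le N/2,\qquad\Gamma'_{ii}\ge\frac1{8N},\qquad A(\Gamma')\ge2(1+c_0),$$

where $c_0>0$ is an absolute constant.

*Proof.* The odd part of $f(\xi)$ is $\xi/2$, and it is uncorrelated with the even part. This gives the first bound. The second follows from $\mathrm E|f(\xi)|^2=N/2$.

The batch mean of $f(\xi)$ is $\|\xi\|_1/(2N)\ge1/(2\sqrt N)$, while $f(\xi_i)=0$ with probability at least $1/2$. This gives the third bound.

For the last bound, Cauchy–Schwarz gives

$$\mathrm E|\theta_i|\ge\frac{(\mathrm E|u_i|)^2}{\mathrm E[\,|u_i|\,|u|\,]}\ge\frac2\pi\sqrt{\frac{\Gamma_{ii}}{\mathrm{tr}\,\Gamma}}.$$

Hence $\mu=\mathrm Ef(\xi)$ satisfies $|\mu|^2\ge N/\pi^2$. There are two cases.

If $|\mu-P\mu|^2\ge N/(2\pi^2)$, then $\mathrm{tr}\,\Gamma'\le(1-\pi^{-2})N/2$. Therefore $A(\Gamma')\ge2/(1-\pi^{-2})$.

Otherwise $|P\mu|^2\ge N/(2\pi^2)$, so the top eigenvalue of $\Gamma'$ is a fraction $p\ge\pi^{-2}$ of its trace. Condition on the corresponding standard Gaussian coordinate $g$ and apply Jensen's inequality:

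$$A(\Gamma')\ge2\,\mathrm E\big[(pg^2+1-p)^{-1}\big].$$

The expectation is strictly convex in $p$, with minimum $1$ at $p=0$. It therefore exceeds $1$ by an absolute constant for $p\ge\pi^{-2}$. ∎

Let $G_k$ be the product of the $m$ gains in block $k$. Since $m\ge2$, the two lemmas give

$$G_k\ge\frac N{\mathrm{tr}\,\Sigma_{k-1}},\qquad \lambda_{\min}(V_k)\ge12^{-m}G_k\,\lambda_{\min}(\Sigma_{k-1}),\qquad \mathrm E(\xi_i^k)^2\ge\frac1{12N}. \tag{6}$$

By the last inequality, every sample keeps moving, however uneven the batch is.

### 2.4 Length of the shortcut

The shortcut stays open for a number of blocks comparable to

$$\tau_k=\min(k,b^{-2}),$$

where $\tau_k=k$ if $b=0$. Note that $T_L/2\le\sum_{k=1}^L1/\tau_k\le2T_L$.

**Lemma 3.** Put $K=2N^3$. Then $\mathrm{tr}\,\Sigma_{k}\le K\tau_{k+1}$ for all $k\ge0$. If $\beta<0$, then also $\mathrm E|z^k|^2\le K\tau_{k+1}$.

*Proof.* The case $k=0$ follows from $|z^0|^2\le N$. Let $k\ge1$.

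For $\beta\ge0$, the $i$-th coordinate of $z^k-z^0-S_k-\beta k$ lies between $0$ and $\max_{t\le k}|S_{t,i}|$. Doob's inequality gives $\mathrm E|Pz^k|^2\le16Nk$. For $\beta=0$ it gives $\mathrm E|z^k|^2\le16Nk$, and this bound extends to $\beta<0$ by monotonicity.

For $\beta<0$ we also use $\mathrm Ee^{s\xi_i^k}\le e^{Ns^2/2}$ with $s=2b/N$. The exponential maximal inequality applied to (4) gives $\mathrm P(z_i^k>z_i^0+y)\le e^{-2by/N}$. Hence $\mathrm E|z^k|^2\le2N+N^3/b^2\le K/b^2$. ∎

**Lemma 4.** There is an absolute constant $c_1>0$ with the following property. Put

$$\delta=c_1N^{-7},\qquad k_0=\lceil4/\delta\rceil,\qquad\beta_0=k_0^{-1/2}.$$

Suppose that $\beta\ge-\beta_0$, $k\ge k_0$ and $k<L\le k+\delta\tau_k$. Then:

(i) $\Sigma_L\succeq\frac14\sum_{r=k+1}^LV_r$.

(ii) There is an event of probability at least $1/4$, independent of block $k+1$, on which $\Lambda_{k+1,L}$ is the identity.

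*Proof.* Let $\epsilon$ be a small absolute constant times $N^{-3}$, and set $\delta=\epsilon^2/(192N)$. Write $\tau=\tau_k\ge k_0$ and $\rho=\epsilon\sqrt\tau$. Then $\rho\ge4\sqrt N$.

We first show that

$$\mathrm P\big(\min_i z_i^k\ge\rho\big)\ge1/2. \tag{7}$$

Put $t=\lfloor\epsilon\tau\rfloor$, so that $bt\le\rho$. By (4), $z_i^k<\rho$ implies $\max_{r\le t}(S_k-S_{k-r})_i\le2\rho$. The steps are symmetric and bounded by $\sqrt N$. Reflecting at the first passage above $2\rho$ bounds the probability of this event by

$$\mathrm P\big(|(S_k-S_{k-t})_i|\le2\rho+\sqrt N\big).$$

By (6), this sum has variance at least $\epsilon\tau/(24N)$. The Berry–Esseen theorem bounds the probability by an absolute constant times $\sqrt{N\epsilon}$. Our choice of $\epsilon$ makes this at most $1/(2N)$, and a union bound gives (7).

Now let

$$F=\Big\{\max_{k<r\le L}|S_r-S_k|\le\rho/4\Big\}.$$

Condition on the steps up to their signs. Every step has squared length $N$, so Doob's inequality bounds the conditional probability of $F^c$ by $16N\delta\tau/\rho^2=1/12$.

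Fix $a\in H$ and put $U=a\cdot(S_L-S_k)$. Conditionally, $U$ is a Rademacher sum, so its fourth moment is at most three times its squared second moment. Conditional Cauchy–Schwarz then gives $\mathrm E[U^2\mathbf 1_F]\ge\frac12\mathrm EU^2$.

The negative drift over these blocks is at most $b\delta\tau\le\rho/4$. On the intersection of $F$ with the event in (7), no coordinate is truncated, and so $a\cdot z^L=a\cdot z^k+U$. The pair $(F,U)$ is independent of $z^k$, and $\mathrm E[U\mathbf 1_F]=0$ by symmetry. Therefore $\mathrm E(a\cdot z^L)^2\ge\frac14\mathrm EU^2$, which is (i).

For (ii), use the same intersection with step $k+1$ left out of the definition of $F$. That step has length at most $\rho/4$, so it cannot cause a truncation. ∎

For $\beta\ge-\beta_0$, divide the blocks after $k_0$ into *epochs* $(k_j,k_{j+1}]$, where

$$k_{j+1}=k_j+\lfloor\delta\tau_{k_j}/3\rfloor.$$

Each epoch has at least $\delta\tau_{k_j}/6$ blocks, and $\tau_{k_{j+1}}\le2\tau_{k_j}$. Consequently

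$$k_{j+2}-k_j\le\delta\tau_{k_j},\qquad \frac\delta{12}\le\sum_{k_j<r\le k_{j+1}}\frac1{\tau_r}\le\frac\delta3. \tag{8}$$

Thus Lemma 4 applies across any two consecutive epochs. The number of epochs up to depth $L$ lies between $cT_L-C$ and $CT_L$.

## 3 Upper Bound for Every Batch

We now prove Theorem 1. A single gain $G_k$ can be very large. By (6), however, a large gain amplifies even the weakest direction of the batch. The shortcut preserves this amplification, and the covariance has only polynomial room to grow. We use these facts to prove

$$\sum_{k=1}^L\log(1+G_k)\le CT_L+O(1). \tag{9}$$

Put $\kappa=12^{-m}/4$, and define

$$M_j=\sum_{k_j<r\le k_{j+1}}\lambda_{\min}(V_r),\qquad\Pi_j=\prod_{k_j<r\le k_{j+1}}(1+\kappa G_r).$$

For $k_{j+1}<r\le k_{j+2}$, inequality (6) and Lemma 4(i) give

$$\lambda_{\min}(V_r)\ge\kappa G_r\Big(M_j+\sum_{k_{j+1}<r'<r}\lambda_{\min}(V_{r'})\Big).$$

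Iterating over $r$ yields $M_j+M_{j+1}\ge\Pi_{j+1}M_j$.

By (6) and Lemma 3, $G_r\ge N/(K\tau_r)$. Then (8) shows that $\Pi_{j+1}\ge1+c$, and so

$$M_{j+1}\ge(\Pi_{j+1}-1)M_j\ge c\,\Pi_{j+1}M_j.$$

On the other hand, $M_0>0$, and $M_j\le Nk_{j+1}$ because $\mathrm{tr}\,V_r=N$. It follows that

$$\Pi_1\cdots\Pi_j\le C^jNk_{j+1}/M_0.$$

Take $j$ to be the epoch containing $L$, so that $j\le CT_L$ and $k_{j+1}\le2L$. The blocks up to $k_1$ contribute $O(1)$. Since $1+G\le(1+\kappa G)^{1/\kappa}$, this proves (9).

**Training mode.** We have $\|J\|\le\sqrt N/|u|$, and both ReLU and $P$ are contractions. Hence $\mathrm E|\eta^k|^2\le G_k\,\mathrm E|\dot z^{k-1}|^2$ for $k>\ell$.

In the differentiated block, $\mathrm E|\eta^\ell|^2\le G_\ell\,\mathrm{tr}\,\Sigma_{\ell-1}$. For the first matrix of the block this is immediate. For a later matrix it follows from $A(\Sigma_{\ell-1})\,\mathrm{tr}\,\Sigma_{\ell-1}\ge N$ and Lemma 2. By (5) and Lemma 3,

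$$\mathrm{Grad}_L(W)\le\sum_{k=\ell}^L\mathrm E|\eta^k|^2\le KL\prod_{k=1}^L(1+G_k).$$

**Inference mode.** Put $e_k=\mathrm E(z^k(x)-z^k(x'))^2$. The difference of the two branch outputs in block $k$ is centered and independent of the past. By Lemma 1(i), its second moment is at most $G_ke_{k-1}$. Thus $e_k\le(1+G_k)e_{k-1}$. The same lemma gives $e_0\le A(PX^\top XP)\,|x-x'|^2$.

Together with (9), these bounds prove Theorem 1. ∎

## 4 Limitation of Depth

We prove the three parts of Theorem 2 in turn.

### 4.1 Frozen statistics

For $\beta\ge0$, Lemma 4(i) gives $\mathrm{tr}\,\Sigma_L\ge cL$ for large $L$. Some pair of batch inputs is then mapped to squared distance at least $cL$, which proves (a) in this case.

Let $\beta<0$, and put $p_k=\mathrm E\,z^k(x)^2$ for a test input $x$. Let $R$ be a large constant depending on $N$ and $m$. By Lemma 1(i), we can choose $x$ with $p_0\ge R/b^2$.

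Suppose that $p_{k-1}\ge R/b^2$, so that $p_{k-1}\ge R\tau_k$. By Lemma 3, subtracting the batch mean leaves a second moment of at least $p_{k-1}/4$. Lemma 1(i) shows that the first normalized output for $x$ has second moment at least $p_{k-1}/(12K\tau_k)$.

Now suppose some normalized output has second moment $s\ge8$. ReLU halves this moment, and the batch mean is at most $1$. Centering therefore leaves at least $s/8$, and the next normalized output has second moment at least $s/12$. For large $R$ this step applies throughout the block, and

$$\mathrm E\,\xi^k(x)^2\ge\frac{12^{-m}\,p_{k-1}}{K\tau_k}.$$

For $z\ge0$ and real $\xi$,

$$\tfrac12\big(f(z+\xi)^2+f(z-\xi)^2\big)\ge z^2+\tfrac12\xi^2.$$

The increment $\xi^k(x)$ is symmetric and independent of the past, and the shift changes the output by at most $b$. Hence

$$\sqrt{p_k}\ge\sqrt{p_{k-1}}\,(1+c/\tau_k)-b,$$

with $c$ independent of $R$. Moreover $b\le\sqrt{p_{k-1}}/(\tau_k\sqrt R)$. For large $R$ we obtain $\sqrt{p_k}\ge\sqrt{p_{k-1}}\,(1+c/(2\tau_k))$, and the induction continues.

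Thus $p_L\ge p_0e^{cT_L}$. The batch input $x_1$ has $\mathrm E\,z^L(x_1)^2\le K/b^2\le p_0/4$. Comparing $x$ with $x_1$ proves (a). ∎

### 4.2 Equidistant batches

Here the limiting row is exchangeable in the $N$ samples. All covariances are multiples of $P$, and each normalized output is uniform on $\mathbb S$. Write

$$\Sigma_k=s_kP,\qquad D_k=r_ks_kP,\qquad r_0=1.$$

Every $r_k$ is positive, by Section 2.2.

Let $\hat\eta=J\dot u$ be the tangent obtained when $D=\Gamma$. Given $\xi$, its covariance is $N/(N-3)$ times the projection onto the tangent space of $\mathbb S$. The spectral gap of $\mathbb S$ is $(N-2)/N$. For a Lipschitz function $\Phi$ of independent uniform points of $\mathbb S$, the Poincaré inequality therefore reads

$$\sum_k\mathrm E(\nabla_k\Phi\cdot\hat\eta^k)^2\ge\chi\,\mathrm{Var}[\Phi],\qquad\chi=\frac{N-2}{N-3}>1. \tag{10}$$

For a single layer, $\chi$ is the minimal explosion rate found in [11].

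Fix a unit vector $a\in H$. By exchangeability, $a\cdot f(\xi)$ and $a\cdot z^L$ have mean zero. Applying (10) to $a\cdot f(\xi)$ shows that an inner layer does not decrease the ratio of $D$ to $\Gamma$.

Put $w_{k,L}=\mathrm E(a\cdot\Lambda_{k,L}\hat\eta^k)^2$, where $k=0$ refers to the layer $W^0$. Equation (5), and (10) applied to $a\cdot z^L$, give

$$r_Ls_L\ge\sum_{k=1}^Lr_{k-1}w_{k,L},\qquad\sum_{k=0}^Lw_{k,L}\ge\chi s_L. \tag{11}$$

We next show that old terms contribute little. If sample $i$ is not truncated from $k$ to $L$, then $(S_L-S_{L-t})_i\ge bt-\sqrt N$ for some $t\ge L-k$. The exponential maximal inequality with parameter $b/N$ gives

$$w_{k,L}\le Ce^{-b^2(L-k)/(2N)}.$$

We also have $s_L\ge c/b^2$ for $L\ge2/b^2$. If $b\le\beta_0$, this follows from Lemma 4(i). If $\beta_0<b<1$, it suffices to show $s_L\ge c$. On the event $\xi_1^L>1$, the difference $z_1^L-z_2^L$ equals $\xi_1^L$ plus a function of $(z^{L-1},\xi_2^L)$. This event has positive probability, and $(\xi_1^L,\xi_2^L)$ has a fixed density in the plane. The conditional variance of $\xi^L_1$ therefore bounds $s_L=\frac12\mathrm E(z_1^L-z_2^L)^2$ below by a constant.

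Take $\Delta=\lceil C/b^2\rceil$ with $C$ large. The terms with $k\le L-\Delta$ then contribute at most $(\chi-1)s_L/2$ to the second sum in (11). Hence

$$r_L\ge\frac{1+\chi}2\,\min_{L-\Delta\le k<L}r_k\qquad(L\ge\Delta).$$

It follows that $\log r_L\ge cb^2L-O(1)$. Since $\mathrm{Grad}_L(W^{1,1})\ge r_Ls_L$ and $T_L\le2b^2L+O(1)$, this proves (b). ∎

### 4.3 Arbitrary batches

The preceding argument fails for a general batch, because $a\cdot z^L$ need not have mean zero. We follow instead the geometric mean of the eigenvalues,

$$[D]=(\det D)^{1/d}.$$

It satisfies Minkowski's inequality $[D+D']\ge[D]+[D']$. The Jacobian of each individual neuron is singular, but the next lemma shows that averaging over neurons recovers almost all of the volume.

**Lemma 5.** Suppose a normalization followed by ReLU receives $\Gamma,D\succ0$ and produces the tangent covariance $D'$. Then

$$[D']\ge N^{-28/d}\,\frac{A(\Gamma)}2\,[D].$$

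*Proof.* Let $\mathrm E_*$ denote expectation under the law of $u$ tilted by $|u|^{-2}$. Put $\sigma=\mathrm{diag}(\mathrm{sign}\,u)$, and define operators on $H$ by

$$R_0=I-\theta\theta^\top,\qquad R_1=P\sigma R_0.$$

The centered Jacobian of the layer is $\sqrt N(R_0+R_1)/(2|u|)$. The cross terms cancel under $u\mapsto-u$. If $R$ is chosen from $R_0,R_1$ by a fair coin, then

$$D'=\tfrac12A(\Gamma)\,\Psi,\qquad\Psi=\mathrm E_*[RDR^\top].$$

Put $\bar R=\mathrm E_*R_0=I-Q$. Write $\|\cdot\|_1$ for the trace norm. Lemma 1(ii) gives

$$\bar R\succeq I/2,\qquad\det\bar R\ge1/4,\qquad\|\bar R^{-1}-I\|_1\le2.$$

Jensen's inequality gives $\bar RD\bar R\preceq\mathrm E_*[R_0DR_0]\preceq2\Psi$.

Let $\zeta$ be independent and uniform on the complex circle of radius $N^{-1/2}$. Then

$$\mathrm E_*\big[(R+\zeta\bar R)D(R+\zeta\bar R)^*\big]=\Psi+N^{-1}\bar RD\bar R\preceq(1+2/N)\Psi.$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M=\bar R^{-1}R$. We use concavity of $\log\det$, and then Jensen's formula for the average over $\zeta$. The result is

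$$\log\det\Psi\ge\log\det D-2+2\log\det\bar R+\mathrm E_*\sum_i\log\max\big(N^{-1},|\lambda_i|^2\big). \tag{12}$$

It remains to show that most $|\lambda_i|$ are close to $1$. The vectors orthogonal to $\mathbf 1,\sigma\mathbf 1,\theta,\sigma\theta$ form a $\sigma$-invariant subspace of $H$ of codimension at most $3$. On this subspace $R_0=I$ and $R_1=\sigma$, so $R^2=I$ there.

Since $\|R\|\le1$, we get $\|R^2-I\|_1\le6$. Also $\|M-R\|_1\le2$ and $\|M\|\le2$, so $\|M^2-R^2\|_1\le6$. Weyl's inequality now gives

$$\sum_i|\lambda_i^2-1|\le\|M^2-I\|_1\le12.$$

For every complex $\lambda$,

$$\log\max(N^{-1},|\lambda|^2)\ge-2(\log N)\,|\lambda^2-1|,$$

as one checks separately for $|\lambda^2-1|\ge1/2$ and $|\lambda^2-1|<1/2$. Substituting into (12) gives $\log\det\Psi\ge\log\det D-28\log N$. ∎

Choose $N_0$ so that $N^{-28/d}(1+c_0)\ge1+c_0/2$ for all $N\ge N_0$. Lemmas 2 and 5, together with $\mathrm{tr}\,D\ge d\,[D]$, already give a result for networks without shortcuts.

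**Corollary.** Consider the plain network $Z^\ell=fB(W^\ell Z^{\ell-1})$ at infinite width. For every generic batch with $N\ge N_0$,

$$\log\mathrm{Grad}_L(W^1)\ge L\log(1+c_0/2)-O(1).$$

We return to the residual network and prove (c). Suppose the last normalization of block $k$ has gain $A$ and receives the tangent covariance $\tilde D$. Then

$$\mathrm E[\eta^k(\eta^k)^\top]=A\,\mathrm E_*[R_0\tilde DR_0]\succeq A\,\bar R\tilde D\bar R,$$

and $[\bar R\tilde D\bar R]\ge[\tilde D]/4$.

Apply Lemma 5 to the other $m-1$ layers. The first gain in the block is at least $N/(K\tau_k)$, and every later gain is at least $2(1+c_0)$. Therefore

$$\big[\mathrm E[\eta^k(\eta^k)^\top]\big]\ge\frac N{4K\tau_k}\,(1+c_0/2)^{m-1}\,[D_{k-1}].$$

Let $k_{j+1}\le L<k_{j+2}$. By (5), (8) and Lemma 4(ii),

$$D_L\succeq\frac14\sum_{k_j<k\le k_{j+1}}\mathrm E[\eta^k(\eta^k)^\top].$$

Put $\omega_j=\min_{k_j\le k<k_{j+1}}[D_k]$, which is positive. Minkowski's inequality and (8) give

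$$\omega_{j+1}\ge\frac{\delta N}{192K}\,(1+c_0/2)^{m-1}\,\omega_j.$$

The first factor is an absolute constant times $N^{-9}$. If $m\ge C_0\log N$ with $C_0$ large enough, then $\omega_{j+1}\ge2\omega_j$. There are at least $cT_L-C$ epochs up to depth $L$, and $\mathrm{Grad}_L(W^{1,1})\ge d\,[D_L]$. This proves (c) and completes Theorem 2. ∎

## 5 Discussion

At infinite width, the original batch-normalized ResNet has polynomially bounded gradients on every generic batch, as the simplified models of [5] suggest. The activation after the addition nevertheless has a large effect. Without it, each branch would subtract the accumulated shift, and $\beta$ would not affect either sensitivity. With it, $\beta=0$ separates polynomial from exponential growth, and the exponential rate vanishes quadratically at the transition. He et al. [6] observed that, as training of such networks becomes healthy, the sums are more often positive. That observation is consistent with our results, although we prove nothing about training.

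Several questions remain open.

- The width tends to infinity before the depth, and our constants depend on $N$ and $m$. We do not identify the polynomial exponent.
- For $\beta<0$, the input used in Theorem 2(a) is independent of $L$ but may lie far from the batch.
- For blocks with two or three layers, we prove explosion of the *training* gradient only on equidistant batches. Removing the condition $m\ge C_0\log N$ from Theorem 2(c) would require control of batches in which a few samples carry most of the variance.

## Appendix

We justify the limit used in Section 2 by the standard layer-by-layer argument. By scale invariance, we may take $\mathrm{Var}[w]=1/n$ in the blocks and $\mathrm{Var}[w]=1$ in $W^0$.

**From gradients to tangents.** Let $\dot W$ be an independent copy of $W$, and let $\dot Z^L$ be the derivative of $Z^L$ in the direction $\dot W$. Given the weights, let $M_i$ be the linear map that sends the standard Gaussian array $\sqrt n\,\dot W$ to the $i$-th column of $n^{-1/2}\dot Z^L$. Then

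$$\mathrm{Var}[w]\,\|\partial y_i/\partial W\|_F^2=|M_i^\top v|^2.$$

The maps $M_i$ and $M_i^\top$ have the same nonzero singular values. This quantity therefore has exactly the law of $n^{-1}\sum_j(\dot Z^L_{ji})^2$. It suffices to find the limit of the forward tangent, and no assumption about backward weights is needed.

**Convergence.** Fix the depth and finitely many test inputs. Attach to each neuron its batch values, its tangents and its test values. We claim that the empirical law of these rows converges in probability to the law in Section 2, together with its second moments.

For the layer $W^0$ the rows are i.i.d. They have finite second moments because $PX^\top XP$ has rank at least three.

At a later weight layer, condition on the previous layers and their perturbations. The new pre-activations and tangents are i.i.d. centered Gaussian rows, and their covariance is the empirical second-moment matrix of the input rows. At the differentiated layer, the value and the tangent are independent and have equal covariance. By induction these covariances converge. The limiting covariance between values and tangents is zero, because reversing all tangents preserves the law.

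Each updated row is a function of the old row and the new Gaussian row. The limiting $\Gamma$ is positive definite, so this function is continuous almost everywhere under the limiting law. Its squared norm is at most a constant times

$$1+|\text{old row}|^2+\frac{|\text{Gaussian row}|^2}{|u|^2}.$$

The last term is uniformly integrable for covariances near the limit. This follows from Hölder's inequality and the finiteness of $\mathrm E|u|^{-p}$ for $p<3$. Truncation and the conditional law of large numbers complete the induction.

The probability that some normalization has a zero denominator tends to zero. This proves the description in Section 2, including (5).
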